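Claude

*Autonomous unpublished manuscript*

УДК 519.21

# OPTIMAL CONVERGENCE EXPONENTS OF STOCHASTIC OPTIMIZATION WITH MARKOV SWITCHING AND ONE OBSERVATION PER UNIT TIME

A regression function depends on a hidden, uniformly ergodic Markov jump process of intensity at most $q$. One value is observed per unit time, without additional measurement error. The function has smoothness $\beta\ge2$ in every state, and its average is strongly concave. We prove that the best convergence exponent for the maximum point, with constants allowed to depend on the ergodicity bound, is $(\beta-1+\omega)/(2\beta)$, where $\omega$ is a harmonic measure determined by $q$. It exceeds the classical exponent $(\beta-1)/(2\beta)$ if and only if $q<\pi$. For reversible switching $\omega=\frac4\pi\arctan e^{-q}$. The best exponent of the cumulative loss is $\min\{1/2,1-\omega\}$.

2020 *Mathematics Subject Classification:* 62L20, 60J25, 62C20, 30C85.

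**Introduction.** Kiefer and Wolfowitz [1] posed the problem of locating the maximum of a regression function from its noisy values. For independent errors and smoothness $\beta$, the optimal error after $T$ observations has order $T^{-(\beta-1)/(2\beta)}$ [2, 3]. For smooth strongly concave functions the optimal cumulative loss has order $\sqrt T$ [4]. If several points can be evaluated under the same random influence, the error $T^{-1/2}$ is attainable [5].

Khimka and Chabanyuk [6] studied convergence when the regression function $C(u,x)$ depends directly on a Markov jump environment $x(t/\varepsilon)$. Their procedure uses $2d$ values in the same state of the environment. A single operating system gives one value at a time, and the environment can switch before the next one. For discrete-time Markov noise and $\beta=2$, Prokhorov, Chebykin, Gasnikov and Beznosikov [7] obtained the error $T^{-1/4}$ with single evaluations and $T^{-1/2}$ with simultaneous ones. These rates are optimal, up to logarithms, in their class, which contains independent noise. Differences of successive single evaluations are also used in [8].

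A jump process, however, keeps its state between two observations with positive probability. In this article we determine how much this is worth. One cannot simply retain the observations between which no jump is apparent, because that overweights long-lived regimes by an unknown factor. We instead extrapolate in the time lags between observations to lag zero. The resulting exponents lie between the classical one and $1/2$, and we show that they cannot be improved. In the averaging scheme with intensity bound $q/\varepsilon$, the classical exponent can be beaten exactly when $\varepsilon>q/\pi$.

Several tools come from elsewhere. Pairing a polynomial estimator with a dual two-point lower bound, and evaluating both by complex analysis, follows Polyanskiy, Suresh and Wu [9]. Extrapolation of analytic functions from perturbed data is treated in [10]. The truncation in (5) is Smolyak's [11]. The number $\pi$ also governs uniqueness of the logarithm of a Markov matrix [12].

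**1. Problem definition and notation.** Let $x(t)$, $t\ge0$, be a Markov jump process on a standard Borel space $X$ with generator
$$Q\varphi(x)=q(x)\int_XP(x,dy)[\varphi(y)-\varphi(x)],$$
semigroup $P_t=e^{tQ}$ and stationary distribution $\mu$. The letter $\pi$ always denotes the number. Let $C(u,x)$ be measurable on $U\times X$, where $U=\{u\in R^d:|u|\le2\}$. We seek the maximum point $u^*$ of
$$C(u)=\int_X\mu(dx)\,C(u,x).$$

At each time $n=1,2,\dots$ a *procedure* chooses $u(n)\in U$, using earlier observations and independent randomization, and observes
$$Y(n)=C(u(n),x(n)).\tag{1}$$
The states are not observed, and $X$, $Q$, $C$ are unknown. After $T$ observations the procedure reports $\hat u(T)$. Its cumulative loss is
$$\operatorname{Reg}(T)=\sum_{n\le T}[C(u^*)-C(u(n))].$$

Fix $d\ge1$, $\beta\ge2$, $L\ge4$, $q>0$, and put $m=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,m$ and the $(\beta-m)$-Hölder constant of the $m$th derivative. Derivatives are measured in operator norm.

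We treat two cases together. In the *general case* put
$$\mathcal E=\{e^z:\ z\in\mathbb C,\ |z+q|\le q\}.$$
In the *reversible case*, where only environments reversible with respect to $\mu$ are admitted, put $\mathcal E=[e^{-2q},1]$. Let $\omega\in[0,1)$ be the probability that planar Brownian motion started at $0$ reaches the unit circle before $\mathcal E$. Set
$$\gamma=\frac{\beta-1+\omega}{2\beta},\qquad \sigma=\max\{\omega,1/2\}.$$

## 2. The convergence rate of the stochastic optimization procedure.

**Theorem 1.** *Consider the conditions*

*C1: $q(x)\le q$ for all $x$;*

*C2: (uniform ergodicity) $\sum_{\ell\ge1}\sup_x\|P_\ell(x,\cdot)-\mu\|\le\tau$ in the total variation norm;*

*C3: $\|C(\cdot,x)\|_\beta\le L$ for all $x$;*

*C4: $(\nabla C(u)-\nabla C(v),u-v)\le-\frac12|u-v|^2$ on $U$, and $|u^*|\le1$.*

*In either case, for every $\eta>0$ there is a procedure, depending only on $d,\beta,L,q,\eta$, such that under C1–C4, for any initial distribution and all $T\ge1$,*
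$$(\mathbf E|\hat u(T)-u^*|^2)^{1/2}\le KT^{-\gamma+\eta},\tag{2}$$
*and $T^{\gamma-\eta}|\hat u(T)-u^*|\to0$ with probability 1. There is a second procedure, depending on the same parameters, for which*
$$\mathbf E\operatorname{Reg}(T)\le KT^{1-\sigma+\eta}.\tag{3}$$
*The constant $K$ depends only on $d,\beta,L,q,\eta,\tau$.*

**Theorem 2.** *In either case, for every $\eta>0$ there are $\tau<\infty$ and $c>0$ such that for every procedure and all $T\ge1$*
$$\sup\,(\mathbf E|\hat u(T)-u^*|^2)^{1/2}\ge cT^{-\gamma-\eta},\qquad \sup\,\mathbf E\operatorname{Reg}(T)\ge cT^{1-\sigma-\eta}.$$
*The suprema are over stationary environments and regression functions satisfying C1–C4.*

Thus $\gamma$ and $1-\sigma$ are the optimal exponents among bounds valid for every finite $\tau$. In Theorem 2, $\tau$ depends on $\eta$; we do not determine the exponents for one prescribed $\tau$.

**Corollary.** *In the general case $\gamma>(\beta-1)/(2\beta)$ if and only if $q<\pi$. In the reversible case*
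$$\omega=\frac4\pi\arctan e^{-q},$$
*so $\gamma>(\beta-1)/(2\beta)$ for every $q$, and the loss exponent is below $1/2$ if and only if $q<\log(1+\sqrt2)$. In both cases $\gamma\to1/2$ as $q\to0$.*

For the environment $x(t/\varepsilon)$ one replaces $q$ by $q/\varepsilon$.

Lemmas 1–4 below construct the gradient estimates for Theorem 1. Lemmas 5 and 6 construct the environments for Theorem 2. The letters $K,c$ denote positive constants that depend only on fixed parameters.

## 3. The properties of the sampled environment.

**Lemma 1.** *If $0<\omega'<\omega$, there are $t>0$ and a real polynomial $F$ with*
$$F(0)=1,\qquad \max_{\mathcal E}|F|\le e^{-t\omega'},\qquad\max_{|z|\le1}|F|\le e^{t(1-\omega')}.$$
*Under C1, the norm of $F(P_1)$ in $L^2(\mu)$ is at most $e^{-t\omega'}$.*

*Proof.* We use standard potential theory [13]. Fix $0<3\alpha<\omega-\omega'$. For $|z|<1$ let $V_0(z)$ be the probability that Brownian motion from $z$ reaches the unit circle before $\mathcal E$. The set $\mathcal E$ is a nondegenerate continuum, so its points are regular. Hence $V_0$ is continuous, zero on $\mathcal E$ and harmonic elsewhere. Being nonnegative, it is subharmonic.

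Let $r<1$ be close to $1$. If $z\in\mathcal E$ and $|z|\ge e^{-q/2}$, then $rz\in\mathcal E$. On the disc $|z|\le e^{-q/2}$ the function $V_0$ is uniformly continuous. So $V_0(rz)\le\alpha$ on $\mathcal E$. Radial mollification of $V_0(rz)$ gives a smooth subharmonic function $V$ near the closed unit disc, with $V\le1$, $V\le2\alpha$ on $\mathcal E$, and $V(0)\ge\omega$.

On a disc of radius slightly greater than $1$, the Riesz decomposition gives
$$V(z)=\operatorname{Re}g(z)+a\int\log|z-\zeta|\,\nu(d\zeta).$$
Here $g$ is holomorphic and $\nu$ is a compactly supported probability measure with bounded density. We may assume $a>0$ by adding mass outside that disc.

Take independent $\zeta_j$ with law $\nu$ and put $f_n(z)=e^{ng(z)/a}\prod_{j\le n}(z-\zeta_j)$. Almost surely,
$$\frac an\log|f_n(0)|\to V(0),\qquad \limsup_n\max_{|z|\le1}\Big(\frac an\log|f_n(z)|-V(z)\Big)\le0.$$
The first relation is the law of large numbers. For the second, replace the logarithm by its maximum with $-N$ and apply the uniform law of large numbers. The replacement changes the potential uniformly by $o(1)$ as $N\to\infty$, since the density is bounded.

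For large $n$, the function $f_n/f_n(0)$ satisfies the required inequalities strictly, with $t=n/a$. So does a Taylor polynomial $f$ of it. Take $F(z)=f(z)\overline{f(\bar z)}$ and double $t$.

Finally, $I+Q/q$ is a Markov operator preserving $\mu$, hence a contraction of $L^2(\mu)$. Von Neumann's inequality [14] bounds the norm of an entire function of a contraction by its maximum modulus on the unit disc. Apply it to $z\mapsto F(e^{q(z-1)})$. In the reversible case $I+Q/q$ is self-adjoint, and the spectral theorem replaces the disc by $[-1,1]$. □

**Lemma 2.** *Consider $J$ consecutive blocks of observation times of equal length. Let $Z_j$, $|Z_j|\le B$, be a fixed function of the environment in block $j$ and of fresh independent randomization. Let $\bar Z$ be its mean for the stationary environment. Under C2, for any initial state,*
$$\mathbf E\Big|\frac1J\sum_{j\le J}Z_j-\bar Z\Big|^2\le\frac{4B^2(1+\tau)}J.$$

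*Proof.* Let $H$ be the block length. For $i<j$, conditioning at the end of block $i$ gives
$$|\mathbf E(Z_i-\bar Z)(Z_j-\bar Z)|\le2B^2\sup_x\|P_{(j-i-1)H+1}(x,\cdot)-\mu\|.$$
Each diagonal term is at most $4B^2$. Sum these bounds. □

The next lemma replaces simultaneous observations by successive ones. Its bound does not involve the size of the coefficients $c_j$.

**Lemma 3.** *Assume C1 and C2. Let $k\ge1$, and let $R(x)=\sum_{j=0}^kc_jC(u_j,x)$ satisfy $|R(x)|\le A$ for all $x$, where $c_j$, $u_j$ and $A>0$ are given. For each $\eta>0$ one can construct, from $n$ observations (1) at the points $u_j$, an estimate $\hat R$ such that for any initial state*
$$\Big(\mathbf E\Big|\hat R-\int R\,d\mu\Big|^2\Big)^{1/2}\le KAn^{-\omega/2+\eta},\qquad K=K(k,q,\eta,\tau).\tag{4}$$

*Proof.* If $\omega=0$, or if $n$ is bounded, take $\hat R=0$. Otherwise apply Lemma 1 with $\omega'>\omega-\eta$, and put $N=\lfloor(\log n)/(2t)\rfloor$. The polynomials $F_i=F^i(1-F)$, $i\ge0$, vanish at zero. Therefore
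$$\sum_{i_1+\dots+i_k\le N}F_{i_1}(z_1)\cdots F_{i_k}(z_k)=\sum_\ell\phi_\ell\, z_1^{\ell_1}\cdots z_k^{\ell_k},\tag{5}$$
where $1\le\ell_j\le(N+1)\deg F$. Bounding each coefficient by the maximum modulus on the torus, we get
$$\Gamma:=\sum_\ell|\phi_\ell|\le K(N+1)^{2k}e^{t(1-\omega')N}.$$

Fix a smooth compactly supported real function $\psi$ with $\psi(y)=y$ on $[-1,1]$. Write $\psi(y)=\int e^{\mathrm i\xi y}\hat\psi(\xi)\,d\xi$, where $\hat\psi\in L^1$.

Use blocks of length $k(N+1)\deg F+1$. In each block draw $\ell$ with probability $|\phi_\ell|/\Gamma$. Observe $Y_0$ at the point $u_0$ at the first instant. Then observe $Y_j$ at $u_j$ exactly $\ell_j$ steps after $Y_{j-1}$. At unused instants query $u_0$ and discard the result. Let $\hat R$ be the average, over complete blocks, of
$$Z=A\Gamma\operatorname{sgn}(\phi_\ell)\,\psi\Big(A^{-1}\sum_{j=0}^kc_jY_j\Big).$$

Let $M_j$ be multiplication by $\exp(\mathrm i\xi c_jC(u_j,\cdot)/A)$, a unitary operator in $L^2(\mu)$. By the Markov property and (5), the stationary mean of $Z$ is
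$$\bar Z=A\int\hat\psi(\xi)\sum_{i_1+\dots+i_k\le N}\mu\big(M_0F_{i_1}(P_1)M_1\cdots F_{i_k}(P_1)M_k1\big)\,d\xi .$$
Lemma 1 gives $\|F_i(P_1)\|\le2e^{-t\omega'i}$ and $\sum_{i\ge0}F_i(P_1)=I$. Without the restriction on the indices, the expression would therefore equal
$$A\int\hat\psi(\xi)\,\mu(M_0\cdots M_k1)\,d\xi=A\int\psi(R/A)\,d\mu=\int R\,d\mu .$$
The omitted terms total at most $KA(N+1)^ke^{-t\omega'N}$.

By Lemma 2, the mean square distance satisfies
$$(\mathbf E|\hat R-\bar Z|^2)^{1/2}\le KA\Gamma\sqrt{(N+1)/n}.$$
Since $e^{tN}$ has order $\sqrt n$, both errors are bounded by $KAn^{-\omega'/2}$ times a power of $\log n$. This proves (4). □

**Lemma 4.** *Assume C1–C3, and let $|v|\le1$, $\eta>0$. From $n$ observations, for any initial state, $\nabla C(v)$ can be estimated with root mean square error*

*(a) at most $Kn^{-\gamma+\eta}$;*

*(b) at most $Kn^{-\sigma/2+\eta}$, using only points within distance $n^{-\sigma/2}$ of $v$.*

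*Proof.* Divide the observations equally among the coordinate directions $e_i$; for bounded $n$ the zero estimate suffices. Choose $a_0,\dots,a_m$ such that $\sum_ja_jf(j/m)=f'(0)$ for all polynomials $f$ of degree at most $m$. For $0<h\le1$ put
$$D_h(x)=h^{-1}\sum_{j=0}^ma_jC(v+jhe_i/m,x).$$
Taylor's formula and C3 give
$$|D_h(x)-\partial_iC(v,x)|\le Kh^{\beta-1}.\tag{6}$$
Averaging observations at each node estimates $\int D_h\,d\mu$ with error $K/(h\sqrt n)$, by Lemma 2. Put $b=n^{-1/2}$.

(a) Take $h=n^{-(1-\omega)/(2\beta)}\ge b$. By (6), $R=D_b-D_h$ is bounded by $Kh^{\beta-1}$. Use half of the observations to estimate $\int D_h\,d\mu$ by averaging, and half to estimate $\int R\,d\mu$ by Lemma 3. The sum estimates $\partial_iC(v)$ with error at most
$$K\big(h^{-1}n^{-1/2}+h^{\beta-1}n^{-\omega/2+\eta}+b^{\beta-1}\big)\le Kn^{-\gamma+\eta}.$$

(b) If $\omega>1/2$, apply Lemma 3 to the uniformly bounded function $R=D_b$. If $\omega\le1/2$, estimate $\int D_h\,d\mu$ by averaging, with $h=n^{-1/4}$. In both cases (6) bounds the remaining bias. □

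We turn to the lower bounds. In the general case with $q\ge\pi$, the set $\mathcal E$ contains the circle $|z|=e^{-q}$, so $\omega=0$. Since the class defined by C1 grows with $q$, we may assume $q\le\pi$ in the general case. Fix $\eta>0$ with $\omega+\eta<1$.

For $0<\lambda<q$ put
$$\mathcal E_\lambda=\{e^z:\ |z+q-\lambda/2|\le q-\lambda\},$$
with $z$ real in the reversible case. Define $\omega_\lambda$ from $\mathcal E_\lambda$ as $\omega$ was defined from $\mathcal E$.

These sets increase as $\lambda\downarrow0$, and their union almost surely has the same Brownian hitting time as $\mathcal E$. Indeed, in the general case the union contains a small open cone with vertex at any given point of $\mathcal E$. In the reversible case it omits only two points. Hence $\omega_\lambda\downarrow\omega$. Fix $\lambda$ with $\omega_\lambda<\omega+\eta$, and put $p=e^{-\lambda}$.

Let $Z(t)$ be the random walk on the integers that starts at $0$ and jumps at rate $q-\lambda$. Its steps are $+1$ in the general case, and $\pm1$ with equal probabilities in the reversible case.

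**Lemma 5.** *For all small $\delta>0$ there is a real sequence $w$ with $|w|\le1$, of period $M\asymp\log(1/\delta)$ and mean zero over a period, such that*
$$w(0)\ge\tfrac12\delta^{\omega_\lambda},\qquad|\mathbf Ew(Z(\ell))|\le3\delta p^{-\ell/2}\quad(\ell=1,2,\dots).$$

*Proof.* Put $\zeta(\alpha)=\sqrt p\,\mathbf Ee^{\mathrm i\alpha Z(1)}$. This is $e^z$, where $z$ runs over the boundary circle, or the interval, that defines $\mathcal E_\lambda$. On continuous complex $2\pi$-periodic functions define the seminorm
$$\mathcal N(\varphi)=\inf\Big\{\Big\|\varphi-\sum_{\ell\ge1}c_\ell\zeta^\ell\Big\|_\infty+\delta\sum_{\ell\ge1}|c_\ell|\Big\},$$
with the infimum over finite complex sequences.

Let $a=\frac12\delta^{\omega_\lambda}$, so that $a\ge\delta$ for small $\delta$. Suppose $\mathcal N(1)<a$. By the maximum principle, some polynomial $F(z)=1-\sum c_\ell z^\ell$ then satisfies $|F|\le a$ on $\mathcal E_\lambda$ and $|F|\le2a/\delta$ on the unit circle. Subharmonicity of $\log|F|$ gives
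$$1=|F(0)|\le a^{1-\omega_\lambda}(2a/\delta)^{\omega_\lambda}=2^{\omega_\lambda-1}<1,$$
a contradiction. Thus $\mathcal N(1)\ge a$.

By the Hahn–Banach theorem there is a linear functional dominated by $\mathcal N$ and equal to $\mathcal N(1)$ at $1$. It is a complex measure $\nu$ with
$$\|\nu\|\le1,\qquad \int d\nu\ge a,\qquad \Big|\int\zeta^\ell d\nu\Big|\le\delta\quad(\ell\ge1).$$
The sequence $W(n)=\operatorname{Re}\int e^{\mathrm in\alpha}\nu(d\alpha)$ therefore satisfies $|W|\le1$, $W(0)\ge a$ and $|\mathbf EW(Z(\ell))|\le\delta p^{-\ell/2}$.

Choose $b>0$ with $(q-\lambda)(e^b-1)=\lambda/2$, and let $r=\lceil b^{-1}\log(1/\delta)\rceil$. The exponential bound for the Poisson number of jumps gives $\mathbf P(|Z(\ell)|>r)\le\delta p^{-\ell/2}$. Set $w(n)=W(n)$ for $|n|\le r$, and extend it by $w(n+2r+1)=-w(n)$. This sequence has the stated properties with $M=4r+2$. □

**Lemma 6.** *For all small $\delta>0$ and every $\Delta\in[\delta,\delta^{\omega+\eta}]$ there are two stationary environments, indexed by $\theta=\pm1$, satisfying C1 and C2 with $\tau=8/\lambda$. In the reversible case they are reversible. Their states include a sign $s=\pm1$ and a level $y\in[-1,1]$, and*
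$$\mathbf E_\theta y=0,\qquad\mathbf E_\theta s=\theta m_0,\qquad\Delta/2\le m_0\le2\Delta.$$
*If $B$ is a bounded measurable function and*
$$C(u,x)=-|u|^2/2+y+sB(u),\tag{7}$$
*then for any procedure the laws $\mathbf P_\pm$ of its randomization and first $T$ observations have Kullback–Leibler divergence*
$$\operatorname{KL}(\mathbf P_+,\mathbf P_-)\le K\Big(T\delta^2+\Delta^2\,\mathbf E_+\sum_{n\le T}B(u(n))^2\Big).\tag{8}$$
*Here $K$ depends only on $q$ and $\lambda$.*

*Proof.* We first build a discrete-time renewal chain and then embed it in continuous time.

*Step 1: the matrices.* Consider functions of the index $i=(s,n)\in\{\pm1\}\times\mathbb Z_M$, with the inner product $\langle\cdot,\cdot\rangle$ of the uniform probability measure. Let $\Pi$ be the projection on constants. Let $G$ be the generator of the walk $Z$, acting on $n$, minus $\lambda I$. Thus $G_{ii}=-q$.

Put $A_0=e^G$ and $\Lambda=I-A_0$. The matrix $A_0$ commutes with multiplication by functions of $s$. Also $\|A_0\|=p$ and $A_01=A_0^*1=p1$.

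Let $\kappa=M^{-2}$, and let $\chi$ be the indicator of $n=0$. Put $\iota=0$ in the general case and $\iota=1$ in the reversible case. Multiply the sequence $w$ of Lemma 5 by a factor in $(0,1]$ so that
$$(1+\iota)M^{-5}w(0)=\Delta.$$
This is possible for small $\delta$ because $\omega_\lambda<\omega+\eta$. Define
$$f=1+\kappa(\theta sw+\iota\chi),\qquad g=1+\kappa(\chi+\iota\theta sw),$$
$$A\varphi=A_0\varphi+\frac{\langle g,\Lambda\varphi\rangle}{\langle g,\Lambda f\rangle}\,\Lambda f .$$
Then $Af=f$ and $A^*g=g$. Since $e^{G+\lambda\Pi}=A_0+(1-p)\Pi$, we also have $\|A-e^{G+\lambda\Pi}\|\le K\kappa$.

The matrix $G+\lambda\Pi$ is normal. Its spectrum lies in $\{0\}\cup\{|z+q|\le q-\lambda\}$ and is real in the reversible case. In both cases it lies in a compact subset of the strip $|\operatorname{Im}z|<\pi$ that does not depend on $M$. Hence $G+\lambda\Pi$ is the principal logarithm of its exponential. This logarithm is given by a Cauchy integral over a fixed contour, on which the resolvent is bounded uniformly in $M$.

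By the resolvent identity, the same integral defines a real matrix $H=\log A$ with
$$Hf=0,\qquad H^*g=0,\qquad\|H-G-\lambda\Pi\|\le KM^{-2}.$$
The entries of $\Pi$ equal $1/(2M)$. So, for small $\delta$, all entries of $J=H-G$ are at least $\lambda/(4M)$.

*Step 2: the environment.* Let $\rho(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and $\rho=0$ elsewhere. The state $(i,y)$ makes jumps of two kinds:

- to $(j,y)$, $j\ne i$, at rate $G_{ij}f_j/f_i$;
- to $(j,y')$ at rate $J_{ij}f_j/f_i$, where $j$ is arbitrary and $y'$ is drawn afresh with density $\rho$. We call these jumps *renewals*.

The total rate is $(Hf)_i/f_i-G_{ii}=q$, so C1 holds. The index process has generator $H_{ij}f_j/f_i$. The law proportional to $f_ig_i\rho(y)\,dy$ is stationary, and we start from it. In the reversible case $f=g$ and the matrices $G,A,H,J$ are symmetric, which gives detailed balance.

Each renewal rate is at least $\lambda/(8M)$. Thus at rate $\lambda/4$ the state is redrawn from a fixed law. It follows that $\|P_t(x,\cdot)-\mu\|\le2e^{-\lambda t/4}$, and C2 holds with $\tau=8/\lambda$.

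*Step 3: the runs.* Cut the sequence of observation times between $n$ and $n+1$ whenever a renewal occurs in $(n,n+1]$. Call the resulting pieces *runs*. The sign and the level are constant within a run.

A unit-time transition from $i$ to $j$ without renewal has probability $(A_0)_{ij}f_j/f_i$. With at least one renewal it has probability
$$(A-A_0)_{ij}\frac{f_j}{f_i}=\frac{(\Lambda f)_i}{f_i}\cdot\frac{(\Lambda^*g)_jf_j}{2M\langle g,\Lambda f\rangle}.$$
This factorizes in $i$ and $j$, so the runs are independent. Their levels have density $\rho$ and are independent of the lengths and signs.

The probability of length $\ell\ge1$ and sign $s_0$ is
$$\frac{\langle g,1_{\{s=s_0\}}\Lambda^kA_0^{\ell-1}f\rangle}{\langle g,\Lambda^{k-1}f\rangle}=\tfrac12(1-p)p^{\ell-1}(1+O(\kappa)),\tag{9}$$
uniformly in $\ell$. Here $k=1$ for the first run and $k=2$ for the others.

Changing $\theta$ amounts to changing $s$ to $-s$. So the lengths have the same law in both environments, and the conditional mean of the sign given length $\ell$ has the form $\theta m_\ell$. We suppress its dependence on $k$. By (9), $|m_\ell|\le1/2$.

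For $\theta=1$ put $S(\ell)=\langle g,sA_0^\ell f\rangle$. Using $\langle1,w\rangle=0$, and the symmetry of $A_0$ when $\iota=1$, we find
$$S(\ell)=(1+\iota)\kappa^2\langle\chi,A_0^\ell w\rangle=(1+\iota)M^{-5}p^\ell\,\mathbf Ew(Z(\ell)).$$
In particular $S(0)=\Delta$, and $m_0=\Delta/\langle g,f\rangle\in[\Delta/2,2\Delta]$. For $\ell\ge1$, Lemma 5 and (9) give
$$|S(\ell)|\le6M^{-5}\min\{\delta p^{\ell/2},p^\ell\},$$
$$|m_\ell|\le Kp^{-\ell}\big(|S(\ell-1)|+|S(\ell)|+|S(\ell+1)|\big).$$
Consequently
$$|m_1|\le K\Delta,\qquad\sum_{\ell\ge2}p^\ell m_\ell^2\le KM^{-10}\sum_{\ell\ge1}\min\{\delta^2,p^\ell\}\le K\delta^2.\tag{10}$$

*Step 4: the information bound.* Enlarge the data as follows. For each run beginning by time $T$, record its length. If the length is at least two, record its sign and level. If the length is one, record the observation. Together with the randomization, these records determine the first $T$ observations. The records of earlier runs and the randomization determine the first query of the current run.

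We apply the chain rule for divergence run by run. The lengths and the recorded levels contribute nothing. By (9) and (10), the recorded signs contribute at most $K\delta^2$ per run in expectation.

For a run of length one with query $u$, put $\rho_\pm(y)=\rho(y\mp B(u))$. The observation, with the known quadratic term removed, has density
$$\tfrac12[(1+\theta m_1)\rho_++(1-\theta m_1)\rho_-].$$
Its divergence is at most the $\chi^2$-divergence, which is at most
$$4m_1^2\int\frac{(\rho_+-\rho_-)^2}{\rho_++\rho_-}\,dy\le8m_1^2\int(\sqrt{\rho_+}-\sqrt{\rho_-})^2dy\le K\Delta^2B(u)^2.$$
The last inequality holds because $\sqrt\rho$ is Lipschitz and compactly supported. At most $T$ runs begin by time $T$, and (8) follows. □

## 4. Proof of the theorems.

*Proof of Theorem 1.* We may assume $\eta$ is small. Divide time into stages of lengths $n_j=\lceil e^{\sqrt j}\rceil$. Put $v_1=0$ and
$$v_{j+1}=\operatorname{Pr}\Big(v_j+\frac{\hat g_j}{2L^2}\Big).\tag{11}$$
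Here $\operatorname{Pr}$ is the projection on the unit ball, and $\hat g_j$ is the estimate of $\nabla C(v_j)$ obtained in stage $j$ from Lemma 4(a). That lemma applies conditionally on the past, since it holds for every initial state. During stage $j$ report $\hat u(T)=v_j$.

By C3 and C4, the map $v\mapsto v+\nabla C(v)/(2L^2)$ fixes $u^*$ and has Lipschitz constant at most $r=(1-1/(4L^2))^{1/2}<1$. Hence $\epsilon_j=(\mathbf E|v_j-u^*|^2)^{1/2}$ satisfies
$$\epsilon_{j+1}\le r\epsilon_j+Kn_j^{-\gamma+\eta}.$$
Since $n_{j+1}/n_j\to1$, we obtain $\epsilon_j\le Kn_j^{-\gamma+\eta}$. Then $\sum_jn_j^{2\gamma-4\eta}\epsilon_j^2<\infty$, so $n_j^{\gamma-2\eta}|v_j-u^*|\to0$ almost surely.

If $T$ belongs to stage $j$, then $T\le jn_j\le n_j\log^2n_j$. Replacing $\eta$ by $\eta/3$ gives (2) and the almost sure assertion.

For the second procedure use Lemma 4(b) in (11). The same argument gives $\epsilon_j\le Kn_j^{-\sigma/2+\eta}$. All queries in stage $j$ lie within $n_j^{-\sigma/2}$ of $v_j$, and $C(u^*)-C(u)\le L|u-u^*|^2/2$. So the expected loss of that stage is at most $Kn_j^{1-\sigma+2\eta}$. At most $K\log^2(T+1)$ stages begin by time $T$, and each has length at most $KT$. After decreasing $\eta$ we obtain (3). □

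*Proof of Theorem 2.* Use the environments of Lemma 6 with $\delta=c_0T^{-1/2}$, where $c_0$ is a small constant. If $\|B\|_\beta\le1$, the function (7) satisfies C3. Its average
$$-|u|^2/2+\theta m_0B(u)$$
satisfies the concavity inequality in C4, because $m_0\le1/2$. In both constructions below the maximum points are $\theta v^*$ with $|v^*|\le1$.

If $\operatorname{KL}(\mathbf P_+,\mathbf P_-)\le1/2$, Pinsker's inequality shows that any statistic $z$ satisfies
$$\mathbf E_+|z-v^*|^2+\mathbf E_-|z+v^*|^2\ge2|v^*|^2\int\min(d\mathbf P_+,d\mathbf P_-)\ge|v^*|^2.\tag{12}$$

For the first bound, fix a smooth compactly supported $B_0$ with $\|B_0\|_\beta\le1$ on $R^d$ and $B_0(u)=c_1(u,e_1)$ on the unit ball, where $0<c_1\le1$. Put
$$\Delta=\delta^{\omega+\eta},\qquad h=(\delta/\Delta)^{1/\beta}\le1,\qquad B(u)=h^\beta B_0(u/h).$$
Then $\|B\|_\beta\le1$. The point $v^*=m_0c_1h^{\beta-1}e_1$ lies in the ball of radius $h$, where $B$ is linear, so $\theta v^*$ is the maximum point.

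Since $\Delta|B|\le\delta$, the right side of (8) is at most $2Kc_0^2$, which is at most $1/2$ for small $c_0$. Moreover
$$|v^*|\ge c\Delta h^{\beta-1}=c\,\delta^{(\beta-1+\omega+\eta)/\beta}\ge cT^{-\gamma-\eta}.$$
Apply (12) to $z=\hat u(T)$.

For the second bound take
$$\Delta=\delta^{\max\{\omega+\eta,\,1/2\}},\qquad B(u)=(u,e_1)/2.$$
Then $v^*=m_0e_1/2$, and the loss at $u$ equals $|u-\theta v^*|^2/2$. Note that $T\Delta^2\ge cT^{1-\sigma-\eta}$. So we are done if $\mathbf E_+\operatorname{Reg}(T)\ge T\Delta^2$.

Otherwise $\mathbf E_+\sum_{n\le T}|u(n)|^2\le6T\Delta^2$. Since $\Delta^2\le\delta$, (8) gives
$$\operatorname{KL}(\mathbf P_+,\mathbf P_-)\le K(T\delta^2+T\Delta^4)\le2Kc_0^2\le1/2.$$
Apply (12) to each $u(n)$ and sum over $n\le T$. This yields
$$\mathbf E_+\operatorname{Reg}(T)+\mathbf E_-\operatorname{Reg}(T)\ge T|v^*|^2/2\ge cT\Delta^2.$$
□

*Proof of the Corollary.* In the general case we have seen that $\omega=0$ for $q\ge\pi$. For $q<\pi$ the compact set $\mathcal E$ misses the segment $[-1,0]$. Brownian motion reaches the unit circle inside a thin neighbourhood of this segment with positive probability, so $\omega>0$.

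In the reversible case put $r=e^{-2q}$ and $a=4r/(1+r)^2$. The map
$$z\mapsto\sqrt{4z/(1+z)^2-a}$$
takes the unit disc slit along $[r,1]$ conformally onto the upper half-plane. It sends $0$ to $\mathrm i\sqrt a$ and the unit circle to the real rays $|y|\ge\sqrt{1-a}$. The Poisson kernel of the half-plane gives
$$\omega=\frac2\pi\arcsin\sqrt a=\frac4\pi\arctan\sqrt r.$$
Thus $\omega>1/2$ exactly when $e^{-q}>\tan(\pi/8)=\sqrt2-1$.

Finally, in both cases $\mathcal E$ shrinks to the point $1$ as $q\to0$, so $\omega\to1$ and $\gamma\to1/2$. □
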